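# A Free Parametrization of All Continuous Stabilizing Distributed Controllers for Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable nonlinear discrete-time plant, Internal Model Control (IMC) describes all stabilizing state-feedback policies through one free $\mathcal L_p$ operator. This description assumes a centralized controller and an exact model. We remove both requirements. Each agent may measure any subset of the states, or noisy nonlinear outputs, and the agents exchange no messages. For a stable continuous plant, or a closed and locally bounded family of such plants, we construct a homeomorphism between tuples of freely chosen continuous $\mathcal L_p$ operators, one per agent, and all continuous robustly stabilizing distributed policies. Quadratic invariance is not needed. Under uniform gain bounds on the plants and sensors, a variant parametrizes all finite-gain stabilizing distributed policies without any continuity assumption. For a known stable linear plant, all linear time-varying stabilizing distributed policies are obtained by Cholesky factorization, with exact preservation of $\ell_2$ gains. In the nonlinear case, evaluating the policies requires global optimization.

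## I. Introduction

Power networks, vehicle platoons and robot teams are run by many local controllers, each of which sees a small part of the state. Such systems usually come with a feedback layer that makes them stable. The remaining task is to improve their transients, often by learning. For this purpose one wants a search space that contains only stabilizing policies and omits none of them.

For a centralized controller and a known stable plant, such a space is given by the main theorem of Furieri, Galimberti and Ferrari-Trecate [1], which builds on [2]. The controller reconstructs the disturbance and feeds it to an arbitrary operator in $\mathcal L_p$. For distributed controllers and uncertain models, [1] gives sufficient conditions only. Each agent reacts to its own disturbance [1, Prop. 1], or the free operator obeys a small-gain bound [1, Thm. 3].

This paper addresses the following question: can all stabilizing policies still be described by free stable operators when the agents have prescribed partial measurements and the plant is uncertain?

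A first line of work constrains the Youla parameter. Under quadratic invariance, the information constraint passes to the parameter and design is convex [3], with a nonlinear counterpart in [4]. Outside this case, the known descriptions impose a quadratic equality on the parameter [5], [6] or cover a subset of the controllers [7].

A second line develops nonlinear parametrizations for learning. Completeness results for centralized output feedback appear in [8], [9], and stabilizing classes of distributed neural policies in [10], [11]. The recent work [12] observes that IMC remains complete when agents may relay arbitrary internal signals. It also notes that structural constraints on the input-output map generally require invariance properties. To the best of our knowledge, no free and complete parametrization has been given for nonlinear plants with an arbitrary sparsity pattern.

### A. Contributions

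The central idea is to replace the reconstructed disturbance by a local signal whose size is limited by the *smallest disturbance that explains the agent's measurements in closed loop*. This quantity depends on the policies of the other agents, but only on their components at earlier times. It can therefore be defined recursively.

Section II states the problem. Section III proves the main result, Theorem 1, which is a bijective parametrization of all continuous robustly stabilizing distributed policies for stable continuous plants. With one agent, full state measurement and a known plant, it is exactly the IMC scheme of [1]. The same section gives a closed form for known linear plants and linear policies (Theorem 2). It also gives a many-to-one parametrization for known plants that needs no continuity (Proposition 1).

Section IV covers gain-bounded model mismatch around a stable nominal plant. Under uniform gain bounds, Theorem 3 describes all finite-gain robustly stabilizing policies, a class strictly larger than the one certified by [1, Thm. 3]. Section V discusses learning and computational limits, and Section VI gives an example.

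Several ingredients are classical. Least-norm explanations come from minimum-energy estimation [13] and the information states of robust control [14]. Fixing the strategies of a team one time step after another goes back to Witsenhausen [15]. Whitening by triangular factorization is the innovations method [16]. Our contribution is to combine them into free coordinates for stabilizing distributed policies.

### B. Notation

**Signals:** Fix $p\in[1,\infty]$. Write $a\oplus b=(a^p+b^p)^{1/p}$, or $\max\{a,b\}$ if $p=\infty$. For a sequence $\mathbf x$ in the space $\ell^n$ of $\mathbb R^n$-valued sequences, $x_{t:0}$ denotes its first $t+1$ entries. Set
$$\|\mathbf x\|_{-1}=0,\qquad \|\mathbf x\|_t=\|\mathbf x\|_{t-1}\oplus|x_t|,\qquad \|\mathbf x\|=\sup_t\|\mathbf x\|_t .$$
Thus $\mathbf x\in\ell_p$ means $\|\mathbf x\|<\infty$.

**Operators:** A causal operator $\mathbf A$ has components $A_t(x_{t:0})$, and $A_{t:0}$ collects the first $t+1$ of them. It belongs to $\mathcal L_p$ if it maps $\ell_p$ into $\ell_p$. Its gain $\gamma(\mathbf A)$ is the least $\gamma$ with $\|\mathbf A(\mathbf x)\|\le\gamma\|\mathbf x\|$ on $\ell_p$. By causality, gain bounds also hold for the norms $\|\cdot\|_t$. We call $\mathbf A$ *continuous* if every $A_t$ is continuous. Continuous operators *converge* if each component converges uniformly on compact sets.

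## II. The Distributed Performance-boosting Problem

As in [1], the plant is
$$x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad f_0=0, \tag{1}$$
or $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w$, with transition operator $\mathcal F:(\mathbf u,\mathbf w)\mapsto\mathbf x$. We only know that $\mathbf F$ lies in a nonempty family $\mathbb F$, which may be a singleton.

The input is split among $N$ agents, $u=(u^{[1]},\dots,u^{[N]})$, with norms satisfying $|u^{[i]}|\le|u|\le\sum_j|u^{[j]}|$. A *distributed policy* $\mathbf K$ has the form
$$y^{[i]}_t=h^{[i]}_t(x_{t:0})\in\mathbb R^{r_i},\qquad u^{[i]}_t=K^{[i]}_t(y^{[i]}_{t:0}), \tag{2}$$
where the sensor maps $h_t^{[i]}$ are given and $r_i\ge1$.

**Assumption 1.** For each $i$ there is a linear isometry $J^{[i]}:\mathbb R^{r_i}\to\mathbb R^n$ such that, for all $t$, $x_{t:0}$ and $v$,
$$h^{[i]}_t(x_t+J^{[i]}v,\;x_{t-1:0})=h^{[i]}_t(x_{t:0})+v .$$

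The isometry requirement only fixes the norm on $\mathbb R^{r_i}$. The assumption holds when each agent measures an arbitrary subset of the state coordinates, which includes the neighbor constraint of [1]. It also holds for any nonlinear or delayed sensor with additive noise: append the noise to the state, with zero dynamics.

**Definition 1.** A policy is *stabilizing* if the closed loop (1)–(2) satisfies $(\mathbf x,\mathbf u)\in\ell_p$ for every $\mathbf F\in\mathbb F$ and every $\mathbf w\in\ell_p$.

**Problem 1.** Minimize a finite-horizon cost $\mathbb E[L(x_{T:0},u_{T:0})]$, evaluated on a nominal plant $\widehat{\mathbf F}\in\mathbb F$, over stabilizing distributed policies.

The main theorem uses the following hypothesis.

**Assumption 2.** Every plant in $\mathbb F$ has $\mathcal F\in\mathcal L_p$. All $f_t$ and $h_t^{[i]}$ are continuous. For each $t$, the functions $f_t$ are bounded on bounded sets, uniformly over $\mathbb F$. Finally, the set
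$$\mathcal B=\{(\mathbf x,\mathbf u,\mathbf w):\ \mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w\text{ for some }\mathbf F\in\mathbb F\}$$
is closed under pointwise convergence.

With continuous sensors, this holds for any single stable continuous plant. It also holds for stable plants that are jointly continuous in their arguments and in a parameter from a compact set.

## III. Parametrization of All Stability-preserving Distributed Controllers

Each agent passes its measurements through an invertible causal filter and then through a free operator. We describe the filter of agent $i$ at time $t$, omitting the superscript $[i]$ from its variables. Suppose that the components $K_{t-1:0}$ of *all* agents have been fixed.

A *scenario* is a pair $(\mathbf F,\mathbf w)\in\mathbb F\times\ell^n$. Together with $K_{t-1:0}$, it determines a measurement history $y_{t:0}$, which it is said to *explain*. Define $\rho_{-1}=0$ and
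$$\rho_t(y_{t:0})=\inf\{\|\mathbf w\|_t:\ (\mathbf F,\mathbf w)\text{ explains }y_{t:0}\}. \tag{3}$$
By Assumption 1, adding $Jv$ to $w_t$ adds $v$ to $y_t$ and leaves earlier measurements unchanged. Hence every history has an explanation, and $\rho_t$ is finite and 1-Lipschitz in $y_t$. Moreover, $\rho_{t-1}\le\rho_t\le\|\mathbf w\|_t$ along every closed-loop trajectory.

The agent predicts its measurement by simulating the nominal closed loop. Recursively, let $\hat y_t$ be the measurement at time $t$ in the scenario $(\widehat{\mathbf F},(J\epsilon_0,\dots,J\epsilon_{t-1},0,\dots))$, and put $\epsilon_t=y_t-\hat y_t$. By induction, $(\widehat{\mathbf F},J\boldsymbol\epsilon)$ explains $y_{t:0}$. Therefore
$$\rho_t\le\|\boldsymbol\epsilon\|_t . \tag{4}$$

The error $\boldsymbol\epsilon$ also contains the reactions of the other agents, so feeding it to a stable operator could close an unstable loop. We shrink it first. Fix $\eta>0$, set $a_{-1}=0$, and define for $r\ge0$
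$$
\begin{aligned}
\sigma_t(r)&=\inf_{|v|\ge r}\rho_t(\hat y_t+v,\;y_{t-1:0}),\\
b_t(r)&=\sigma_t(r)+a_{t-1}+\eta\,2^{-t-1}\tanh r,\\
\phi_t(r)&=\max\{s\in[0,r]:\ \|\mathbf e\|_{t-1}\oplus s\le b_t(r)\}.
\end{aligned}\tag{5}
$$
The filter output and the update of $a$ are
$$e_t=\phi_t(|\epsilon_t|)\frac{\epsilon_t}{|\epsilon_t|},\qquad a_t=a_{t-1}+\eta\,2^{-t-1}\tanh|\epsilon_t|, \tag{6}$$
with $e_t=0$ if $\epsilon_t=0$. Note that $a_t<\eta$. The $\tanh$ terms serve only to make the filter invertible.

Write $E_{t:0}:y_{t:0}\mapsto e_{t:0}$ for the filter. Call $t$ *clipped* if $e_t\ne\epsilon_t$. We use the following boundedness condition.

$(\mathrm C_t)$ For each $R$, the measurements $y_t$ of all scenarios with $\|\mathbf w\|_t\le R$ form a bounded set.

**Lemma 1.** Let Assumption 1 and $(\mathrm C_0),\dots,(\mathrm C_t)$ hold, and let the predictions $\hat y_\tau$ be arbitrary functions of $y_{\tau-1:0}$. Then $E_{t:0}$ is well defined and bijective, and every history satisfies
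$$\|\mathbf e\|_t\le\rho_t+a_t. \tag{7}$$
If $t$ is clipped, then
$$\rho_{t-1}\le\sigma_t(|\epsilon_t|)\le\|\mathbf e\|_t. \tag{8}$$

*Proof.* We use induction on $t$. Inequality (7) is trivial at $t=-1$. Fix $y_{t-1:0}$. The function $\sigma_t$ is nondecreasing and at least $\rho_{t-1}$. It is 1-Lipschitz because $\rho_t$ is 1-Lipschitz in $y_t$, and it is unbounded by $(\mathrm C_t)$. Thus $b_t$ is continuous, strictly increasing and unbounded, and
$$b_t(0)\ge\rho_{t-1}+a_{t-1}\ge\|\mathbf e\|_{t-1}.$$
Consequently,
$$\phi_t(r)=\begin{cases}\min\{r,\ (b_t(r)^p-\|\mathbf e\|_{t-1}^p)^{1/p}\},&p<\infty,\\ \min\{r,\ b_t(r)\},&p=\infty.\end{cases} \tag{9}$$
This is an increasing homeomorphism of $[0,\infty)$, so $y_t\mapsto e_t$ is a bijection. Finally,
$$\|\mathbf e\|_t\le b_t(|\epsilon_t|)=\sigma_t(|\epsilon_t|)+a_t\le\rho_t+a_t .$$
At a clipped time the first inequality is an equality by (9), which gives (8). ∎

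**Lemma 2.** Let Assumptions 1 and 2 hold, and let $K_{t-1:0}$ be continuous. Then $(\mathrm C_0),\dots,(\mathrm C_t)$ hold. The maps $E_{t:0}$ and $E_{t:0}^{-1}$ are jointly continuous in their argument and in $K_{t-1:0}$.

The proof is in the Appendix. Given causal operators $\mathcal M=(\mathcal M^{[1]},\dots,\mathcal M^{[N]})$, we define a distributed policy by
$$K^{[i]}_t=\mathcal M^{[i]}_t\circ E^{[i]}_{t:0},\qquad i=1,\dots,N,\quad t=0,1,\dots \tag{10}$$
The definition is not circular, since $E^{[i]}_{t:0}$ involves only $K_{t-1:0}$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. If every $\mathcal M^{[i]}$ is continuous and belongs to $\mathcal L_p$, then (10) is a continuous stabilizing distributed policy. Every scenario satisfies $\|\mathbf e^{[i]}\|\le\|\mathbf w\|+\eta$.
2. Every continuous stabilizing distributed policy $\mathbf C$ is given by (10) for exactly one tuple of continuous operators, and these operators belong to $\mathcal L_p$.
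3. This correspondence is a homeomorphism.

*Proof.* First disregard stability. By Lemma 2 and induction on $t$, (10) maps continuous tuples to continuous policies, and it does so continuously. Given a continuous policy $\mathbf C$, build the filters from $\mathbf C$ and set
$$\mathcal M^{[i]}_t=C^{[i]}_t\circ(E^{[i]}_{t:0})^{-1}. \tag{11}$$
By Lemma 2, this tuple is continuous and depends continuously on $\mathbf C$.

If $K_{t-1:0}=C_{t-1:0}$, the two policies have the same filters up to time $t$. Then $K_t=C_t$ holds if and only if (11) holds. By induction, (10) and (11) are mutually inverse. This gives the uniqueness in 2), and 3) follows once the stability claims are proved.

*Statement 1).* Take a scenario with $\mathbf w\in\ell_p$. By (7), $\|\mathbf e^{[i]}\|\le\|\mathbf w\|+\eta$. Hence $\mathbf u^{[i]}=\mathcal M^{[i]}(\mathbf e^{[i]})\in\ell_p$ for every $i$, and $\mathbf x=\mathcal F(\mathbf u,\mathbf w)\in\ell_p$.

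*Statement 2).* Let $\mathbf C$ be stabilizing. Fix $i$ and $\mathbf e\in\ell_p$, and let $\mathbf y$ be the sequence that the filter of agent $i$ maps to $\mathbf e$. We must show that $\mathcal M^{[i]}(\mathbf e)=\mathbf C^{[i]}(\mathbf y)$ lies in $\ell_p$.

We claim that $\sup_t\rho_t(y_{t:0})<\infty$. If infinitely many times are clipped, then (8) and monotonicity give $\rho_t\le\|\mathbf e\|$ for all $t$. Otherwise $\boldsymbol\epsilon$ differs from $\mathbf e$ in finitely many entries. Then $\boldsymbol\epsilon\in\ell_p$, and (4) proves the claim.

Put $R=1+\sup_t\rho_t$. For each $k$, choose a scenario $(\mathbf F^k,\mathbf w^k)$ that explains $y_{k:0}$ and has $w^k_t=0$ for $t>k$ and $\|\mathbf w^k\|\le R$. Let $(\mathbf x^k,\mathbf u^k)$ be its closed-loop trajectory under $\mathbf C$. By Assumption 2 and induction on $t$, the entries $x^k_t$ and $u^k_t$ are bounded in $k$ for each $t$. A diagonal subsequence of $(\mathbf x^k,\mathbf u^k,\mathbf w^k)$ therefore converges pointwise to some $(\mathbf x,\mathbf u,\mathbf w)\in\mathcal B$ with $\|\mathbf w\|\le R$.

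By continuity, the limit obeys the policy $\mathbf C$, and the measurement of agent $i$ along it is $\mathbf y$. It is thus a closed-loop trajectory of a plant in $\mathbb F$, driven by an $\ell_p$ disturbance. Hence $\mathbf C^{[i]}(\mathbf y)=\mathbf u^{[i]}\in\ell_p$. ∎

The parameter set in Theorem 1 is a product of vector spaces that depends on the plant only through dimensions. No condition couples the parameters of different agents. Online, agent $i$ uses only $\mathbf y^{[i]}$, while the model and the other parameters are design data.

The input of $\mathcal M^{[i]}$ depends on $\mathcal M$, so these are not system-level coordinates in the sense of [17]. The closed-loop maps need not be affine in $\mathcal M$, even for linear plants. The theorem therefore does not conflict with the role of quadratic invariance in convex design.

### 1) The case of linear systems

Let $p=2$, with Euclidean norms, and let $\mathbb F$ consist of one linear plant, possibly time-varying. In place of Assumption 1, let $y^{[i]}_{t:0}=H^{[i]}_{t:0}x_{t:0}$ be causal, with every $H^{[i]}_{t:0}$ of full row rank. The measurement dimension may vary with time. This allows any pattern of sparsity and noiseless delays.

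Linear components $K_{t-1:0}$ give $y^{[i]}_{t:0}=S^{[i]}_{t:0}w_{t:0}$. The matrix $S^{[i]}_{t:0}$ has full row rank, because $w_{t:0}\mapsto x_{t:0}$ is invertible. Here the radial filter can be replaced by whitening. Define the Cholesky factor $W^{[i]}_{t:0}$ and the policy by
$$W^{[i]}_{t:0}W^{[i]\top}_{t:0}=S^{[i]}_{t:0}S^{[i]\top}_{t:0},\qquad K^{[i]}_{t:0}=\mathcal M^{[i]}_{t:0}\,(W^{[i]}_{t:0})^{-1}. \tag{12}$$

**Theorem 2.** In this setting, let $\mathcal F\in\mathcal L_2$. Then (12) is a bijection between tuples of linear operators in $\mathcal L_2$ and linear, possibly time-varying, stabilizing distributed policies. The closed-loop maps $\boldsymbol\Phi^{[i]}:\mathbf w\mapsto\mathbf u^{[i]}$ satisfy
$$\Phi^{[i]}_{t:0}\Phi^{[i]\top}_{t:0}=\mathcal M^{[i]}_{t:0}\mathcal M^{[i]\top}_{t:0},\qquad \gamma(\boldsymbol\Phi^{[i]})=\gamma(\mathcal M^{[i]}). \tag{13}$$
On each finite horizon, the correspondence and its inverse are real-analytic.

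*Proof.* Omit $[i]$. By causality, $S_{t-1:0}S_{t-1:0}^\top$ is the leading block of $S_{t:0}S_{t:0}^\top$. Hence $W_{t-1:0}$ is the leading block of $W_{t:0}$, and each step of (12) appends one block row to the policy. As in Theorem 1, the inverse correspondence is $\mathcal M_{t:0}=K_{t:0}W_{t:0}$. Both directions are analytic, since Cholesky factorization is analytic on positive definite matrices.

Next, $\Phi_{t:0}=\mathcal M_{t:0}W_{t:0}^{-1}S_{t:0}$, and $W_{t:0}^{-1}S_{t:0}$ has orthonormal rows. This gives the first identity in (13). Taking spectral norms and the supremum over $t$ gives the second.

By the closed graph theorem, a causal linear operator lies in $\mathcal L_2$ exactly when its gain is finite. Since $\mathcal F\in\mathcal L_2$, the policy is stabilizing exactly when all $\boldsymbol\Phi^{[i]}$ lie in $\mathcal L_2$. By (13), this is equivalent to all $\mathcal M^{[i]}$ lying in $\mathcal L_2$. ∎

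For fixed dimensions, computing (12) up to time $T$ takes $O(T^3)$ arithmetic operations. Bounds on the closed-loop input gains become independent convex constraints on the $\mathcal M^{[i]}$.

### 2) Relationship with centralized IMC

Take $N=1$, $y_t=x_t$ and one plant. Then $\boldsymbol\epsilon$ is the reconstructed disturbance $\widehat{\mathbf w}=\mathbf x-\mathbf F(\mathbf x,\mathbf u)$. Also $\rho_t=\|\widehat{\mathbf w}\|_t$ and $\sigma_t(r)=\rho_{t-1}\oplus r$. By induction no time is clipped, so (10) reads $\mathbf u=\mathcal M(\widehat{\mathbf w})$, as in [1, Thm. 1].

That theorem does not assume continuity. We can drop continuity too, if we give up uniqueness of the parameter.

**Proposition 1.** Let Assumption 1 hold, and let $\mathbb F$ consist of one plant with $\mathcal F\in\mathcal L_p$. Let $\mathcal M$ be a causal operator from disturbances to the full input. Recursively define each scalar entry of $K^{[i]}_t(y^{[i]}_{t:0})$ as follows. Collect the values of the same entry of $\mathcal M_t(w_{t:0})$ over all $\mathbf w$ that explain $y^{[i]}_{t:0}$. Take the point of least modulus in the closure of this set, choosing the nonnegative one in a tie.

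If $\mathcal M\in\mathcal L_p$, then $\mathbf K$ is stabilizing. Every stabilizing distributed policy $\mathbf C$ is obtained by taking for $\mathcal M$ its closed-loop map $\mathbf w\mapsto\mathbf u$.

*Proof.* The true disturbance explains every agent's history. Hence $\mathbf u$ is dominated entrywise in modulus by $\mathcal M(\mathbf w)$, which proves stability. For the second claim, suppose $K_{t-1:0}=C_{t-1:0}$. Every $\mathbf w$ that explains $y^{[i]}_{t:0}$ produces the same input $C^{[i]}_t(y^{[i]}_{t:0})$ under $\mathbf C$. The sets in the construction are therefore singletons, and $K_t=C_t$. ∎

With full state measurement, the only explanation is $\widehat{\mathbf w}$. Proposition 1 thus contains [1, Thm. 1] with no additional hypothesis.

## IV. Beyond Nominal Stability: Mismatch, Gain Bounds and Unstable Plants

### A. Robustness against gain-bounded mismatch

Let $\mathbb F_\delta$ consist of all plants $\widehat{\mathbf F}+\boldsymbol\Delta$ with $\boldsymbol\Delta$ strictly causal and $\|\boldsymbol\Delta(\mathbf x,\mathbf u)\|\le\delta(\|\mathbf x\|+\|\mathbf u\|)$. This is the uncertainty model of [1], and $\boldsymbol\Delta$ may be discontinuous.

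**Corollary 1.** Let Assumption 1 hold, and let $\widehat{\mathbf F}$ and the sensors be continuous. Suppose $\|\widehat{\mathcal F}(\mathbf u,\mathbf w)\|\le\hat g(\|\mathbf u\|+\|\mathbf w\|)$ with $\delta\hat g<1$. Then the conclusions of Theorem 1 hold for $\mathbb F=\mathbb F_\delta$.

*Proof.* Treating the output of $\boldsymbol\Delta$ as a disturbance gives
$$(1-\delta\hat g)\|\mathbf x\|_t\le\hat g(1+\delta)(\|\mathbf u\|_t+\|\mathbf w\|_t).$$
So every plant in $\mathbb F_\delta$ is stable. Put $\lambda_t(\mathbf x,\mathbf u)=\delta(\|\mathbf x\|_{t-1}+\|\mathbf u\|_{t-1})$. By strict causality, each triple in $\mathcal B$ satisfies
$$\|\mathbf d\|_t\le\lambda_t(\mathbf x,\mathbf u)\quad\text{for all }t,\qquad\text{where }\mathbf d=\mathbf x-\widehat{\mathbf F}(\mathbf x,\mathbf u)-\mathbf w. \tag{14}$$

Conversely, suppose a triple satisfies (14). For an arbitrary argument $(\mathbf x',\mathbf u')$, define $\Delta_t$ recursively by shrinking $d_t$ radially to the largest length $s\le|d_t|$ such that
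$$\|\boldsymbol\Delta(\mathbf x',\mathbf u')\|_{t-1}\oplus s\le\lambda_t(\mathbf x',\mathbf u').$$
This is possible because $\lambda_t$ is nondecreasing in $t$. A formula like (9) shows that $\boldsymbol\Delta$ is continuous. It is strictly causal, satisfies the gain bound, and equals $\mathbf d$ at $(\mathbf x,\mathbf u)$.

Thus (14) describes $\mathcal B$, which is therefore closed, and the continuous members of $\mathbb F_\delta$ generate all of $\mathcal B$. These members satisfy Assumption 2, since $|\Delta_t|\le\lambda_t$. They define the same functions $\rho_t$ and the same stabilizing policies as $\mathbb F_\delta$. ∎

### B. All finite-gain stabilizing policies

With uniform gain bounds, continuity and closedness can be dropped while the parameter stays unique.

**Assumption 3.** There are constants $g,c$ such that $\|\mathcal F(\mathbf u,\mathbf w)\|\le g(\|\mathbf u\|+\|\mathbf w\|)$ for every plant in $\mathbb F$, and $|h^{[i]}_t(x_{t:0})|\le c\|\mathbf x\|_t$ for all $i$ and $t$.

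Let $\Gamma_i(\mathbf K)$ be the supremum over $\mathbb F$ of the closed-loop gain of $\mathbf w\mapsto\mathbf u^{[i]}$. Call $\mathbf K$ *finite-gain stabilizing* if every $\Gamma_i(\mathbf K)$ is finite. Under Assumption 3, this means that $\mathbf w\mapsto(\mathbf x,\mathbf u)$ has finite gain, uniformly over $\mathbb F$.

We keep (5), (6) and (10), and change only the prediction. Now $\hat y_t$ is the lexicographically smallest point of
$$P_t=\{z:\ \rho_t(z+v,\;y_{t-1:0})\le\rho_{t-1}(y_{t-1:0})\oplus|v|\ \text{ for all }v\}. \tag{15}$$

**Theorem 3.** Let Assumptions 1 and 3 hold. With the prediction (15), the rule (10) is a bijection between tuples of causal finite-gain operators and finite-gain stabilizing distributed policies. Moreover,
$$\frac{\gamma(\mathcal M^{[i]})}{1+2\beta_K}\le\Gamma_i(\mathbf K)\le\exp(2\eta\beta_M)\,\gamma(\mathcal M^{[i]}), \tag{16}$$
where $\beta_K=cg\big(1+\sum_j\Gamma_j(\mathbf K)\big)$ and $\beta_M=cg\big(1+\sum_j\gamma(\mathcal M^{[j]})\big)$.

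*Proof.* *The prediction.* Suppose that, under $K_{t-1:0}$, every scenario satisfies $|y_t|\le\beta\|\mathbf w\|_t$. Then $(\mathrm C_t)$ holds, and $|y_t|\le\beta\rho_t(y_{t:0})$ for every history.

Choose scenarios that explain $y_{t-1:0}$, with $w^k_t=0$ and $\|\mathbf w^k\|_{t-1}\to\rho_{t-1}$. Their measurements $z^k$ at time $t$ are bounded, so they have a limit point $z$. Replacing $w^k_t$ by $J(z+v-z^k)$ explains the measurement $z+v$. Passing to the limit shows that $z\in P_t$.

The set $P_t$ is closed because $\rho_t$ is Lipschitz in $y_t$. Taking $v=0$ shows that its points satisfy $|z|\le\beta\rho_{t-1}$. Thus $P_t$ is nonempty and compact, and $\hat y_t$ is well defined. For every $v$,
$$|v|\le|\hat y_t+v|+|\hat y_t|\le2\beta\,\rho_t(\hat y_t+v,\;y_{t-1:0}).$$
Consequently,
$$r\le2\beta\,\sigma_t(r)\qquad\text{for all }r\ge0. \tag{17}$$

*From parameters to policies.* Set $\kappa_{-1}=1$ and $\kappa_t=(1+\eta\beta_M2^{-t})\kappa_{t-1}$. We show by induction that the filters are well defined up to time $t$, and that $a_t\le(\kappa_t-1)\|\mathbf w\|_t$ for every agent and scenario. By (7), this implies $\|\mathbf e\|_t\le\kappa_t\|\mathbf w\|_t$.

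Assume the claim at $t-1$. Then
$$|y_t|\le cg(\|\mathbf u\|_{t-1}+\|\mathbf w\|_t)\le\beta_M\kappa_{t-1}\|\mathbf w\|_t .$$
The previous step and Lemma 1 therefore apply with $\beta=\beta_M\kappa_{t-1}$. By (17), $|\epsilon_t|\le2\beta_M\kappa_{t-1}\|\mathbf w\|_t$. Hence
$$a_t\le a_{t-1}+\eta2^{-t-1}|\epsilon_t|\le(\kappa_t-1)\|\mathbf w\|_t .$$
Since $\kappa_t\le\exp(2\eta\beta_M)$, the upper bound in (16) follows.

*From policies to parameters.* Let $\mathbf K$ be finite-gain stabilizing. The first step applies at every time with $\beta=\beta_K$, so (11) with $\mathbf C=\mathbf K$ defines $\mathcal M$. Fix $i$ and $\mathbf e$, and let $\mathbf y$ be its preimage under the filter. All scenarios that explain $y_{t:0}$ give agent $i$ the same inputs. Therefore
$$\|\mathcal M^{[i]}(\mathbf e)\|_t=\|\mathbf K^{[i]}(\mathbf y)\|_t\le\Gamma_i(\mathbf K)\,\rho_t .$$

By (15), $\rho_\tau\le\rho_{\tau-1}\oplus|\epsilon_\tau|$ for all $\tau$. If no time up to $t$ is clipped, this gives $\rho_t\le\|\mathbf e\|_t$. Otherwise let $\tau\le t$ be the last clipped time. By (8) and (17), we have $\rho_{\tau-1}\le\|\mathbf e\|_\tau$ and $|\epsilon_\tau|\le2\beta_K\|\mathbf e\|_\tau$. Thus
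$$\rho_t\le\rho_{\tau-1}\oplus|\epsilon_\tau|\oplus|e_{\tau+1}|\oplus\cdots\oplus|e_t|\le\|\mathbf e\|_t\oplus|\epsilon_\tau|\le(1+2\beta_K)\|\mathbf e\|_t .$$
This proves the lower bound in (16). The two constructions are mutually inverse by the induction used in Theorem 1. ∎

To compare with [1, Thm. 3], take $N=1$ and $y_t=x_t$. Let $\mathbb F$ consist of the plants with mismatch gain at most $\delta>0$ and transition gain at most $g$. That theorem certifies the IMC policies whose parameter has gain below $1/(\delta(g+1))$. Its proof gives uniform closed-loop gain bounds, so Theorem 3 generates all of these policies.

The inclusion is strict. The policy $u_0=Gx_0$, $u_t=0$ for $t\ge1$, is finite-gain stabilizing for every matrix $G$, while its IMC parameter has gain $\|G\|$. In our coordinates, uncertainty changes the filter and puts no bound on the gain of $\mathcal M$.

### C. Pre-stabilized plants

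Unstable plants can be treated through the standard device of a stable kernel representation [18]. Suppose each agent has a base law
$$u^{[i]}_t=k^{[i]}_t(y^{[i]}_{t:0},u^{[i]}_{t-1:0})+\tilde u^{[i]}_t .$$
Assume that $(\tilde{\mathbf u},\mathbf w)\mapsto(\mathbf x,\mathbf u)$ lies in $\mathcal L_p$ for every plant, and that $(\mathbf x,\mathbf u)\mapsto\tilde{\mathbf u}$ lies in $\mathcal L_p$.

Solving this relation recursively gives a bijection between distributed policies for $\mathbf u$ and for $\tilde{\mathbf u}$. The two stability conditions show that it preserves the stabilizing property in both directions. Our results therefore apply whenever the plant with input $\tilde{\mathbf u}$ meets their hypotheses.

This covers every time-invariant linear plant that admits an internally stabilizing time-invariant linear controller of the form (2). Each local controller $(A_c,B_c,C_c,D_c)$ is then detectable, so some $L_c$ makes $A_c+L_cC_c$ Schur stable. The base law
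$$\xi_{t+1}=A_c\xi_t+B_cy_t-L_c\tilde u_t,\qquad u_t=C_c\xi_t+D_cy_t+\tilde u_t,\qquad \xi_0=0,$$
meets the first condition by internal stability. It meets the second because $\xi_{t+1}=(A_c+L_cC_c)\xi_t+(B_c+L_cD_c)y_t-L_cu_t$.

## V. Learning Distributed Policies by Unconstrained Optimization

Under Assumptions 1 and 2, Theorem 1 turns Problem 1 over continuous policies into a minimization over $N$ free continuous operators in $\mathcal L_p$. The two problems have the same infimum, and their local minimizers correspond. One may use any continuous free parametrization of stable operators, such as recurrent equilibrium networks [19] for $p=2$. Every parameter value then gives a robustly stabilizing distributed policy.

Closed-loop input gains can also be prescribed exactly. The next result uses the split into magnitude and direction proposed in [20].

**Proposition 2.** Let Assumption 1 hold, and fix $\gamma_1,\dots,\gamma_N\ge0$. A distributed policy satisfies $\Gamma_i(\mathbf K)\le\gamma_i$ for all $i$ if and only if it has the form
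$$u^{[i]}_t=R^{[i]}_t\,D^{[i]}_t(y^{[i]}_{t:0}),\qquad R^{[i]}_t=\max\{s\ge0:\ \|\mathbf u^{[i]}\|_{t-1}\oplus s\le\gamma_i\rho^{[i]}_t\},$$
where the $D^{[i]}_t$ are arbitrary functions with values in the closed unit ball.

*Proof.* By causality and (3), $\Gamma_i\le\gamma_i$ is equivalent to $\|\mathbf u^{[i]}\|_t\le\gamma_i\rho^{[i]}_t$ for all times and histories. Suppose this inequality holds at $t-1$. Then $R^{[i]}_t$ is well defined, since $\rho^{[i]}_t\ge\rho^{[i]}_{t-1}$. The inequality holds at $t$ exactly when $|u^{[i]}_t|\le R^{[i]}_t$. ∎

These results have computational limits. For nonlinear closed loops, (3) is a global minimization that involves the earlier filters of the other agents, and we prove no complexity bound for it. The filters are time-varying and have growing memory. The cost need not be convex or differentiable in the parameters.

Approximation is safe in one direction. Any filter with $\|\mathbf e\|_t\le\rho_t+\eta$ retains the stability guarantee, although it may lose completeness. A local minimizer of (3) may overestimate $\rho_t$ and gives no such guarantee.

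## VI. An Example: Three Subsystems on a Line

Consider the stable scalar subsystems
$$x^{[1]}_t=u^{[1]}_{t-1}+w^{[1]}_t,\qquad x^{[2]}_t=x^{[1]}_{t-1}+x^{[3]}_{t-1}+w^{[2]}_t,\qquad x^{[3]}_t=u^{[3]}_{t-1}+w^{[3]}_t .$$
Agents 1 and 3 each measure their own state and $x^{[2]}$. The static policies $u^{[i]}_t=k_ix^{[2]}_t$ give
$$x^{[2]}_t=(k_1+k_3)x^{[2]}_{t-2}+w^{[1]}_{t-1}+w^{[3]}_{t-1}+w^{[2]}_t .$$
They are stabilizing exactly when $|k_1+k_3|<1$. The distributed IMC scheme of [1, Prop. 1] contains none of them except $k_1=k_3=0$, because its input $u^{[i]}_0$ depends only on $x^{[i]}_0$. Theorems 1–3 generate all of them.

The example also shows why a filter must depend on the other agents' parameters. For integers $k\ne k'$, the pairs $(k,-k)$ and $(k',-k')$ are stabilizing, but $(k,-k')$ is not. Hence no finite union of products of local policy sets equals the stabilizing set.

This dependence is explicit in (12). Let $u^{[3]}_0=\alpha_2x^{[2]}_0+\alpha_3x^{[3]}_0$, and put $q=x^{[2]}_1-x^{[1]}_0=w^{[3]}_0+w^{[2]}_1$. The first component of $e^{[1]}_t$ is $w^{[1]}_t$. At times $0$, $1$ and $2$, its second component equals
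$$x^{[2]}_0,\qquad \frac{q}{\sqrt2},\qquad \frac{x^{[2]}_2-x^{[1]}_1-\alpha_2x^{[2]}_0-\alpha_3q/2}{\sqrt{2+\alpha_3^2/2}} .$$
Agent 1 subtracts the part of agent 3's action that it can predict, and scales the remainder by its size.

## VII. Conclusion

Under the stated assumptions on the stable plants and the sensors, one free stable operator per agent describes all continuous, or all finite-gain, robustly stabilizing distributed policies. This extends the IMC parametrization of [1] to arbitrary sparsity patterns and uncertain models.

Three questions remain open here. The first is to find tractable lower bounds on $\rho_t$ that retain a large class of nonlinear policies. The second is to obtain time-invariant or finite-memory filters. The third is to assess the construction numerically in large networks.

## Appendix: Proof of Lemma 2

Let $K^k_{t-1:0}\to K_{t-1:0}$ be continuous policies, and let $\rho^k_t$ denote the corresponding functions (3). By Assumption 2 and induction on time, scenarios with $\|\mathbf w\|_t\le R$ produce $x_{t:0}$, $u_{t-1:0}$ and $y_{t:0}$ in a bounded set that is independent of $k$ and of the plant. This proves $(\mathrm C_0),\dots,(\mathrm C_t)$, uniformly in $k$.

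Let $y^k_{t:0}\to y_{t:0}$. We show that $\rho^k_t(y^k_{t:0})\to\rho_t(y_{t:0})$.

*Upper bound.* Let $(\mathbf F,\mathbf w)$ explain $y_{t:0}$ under $\mathbf K$. Assumption 1 recursively determines corrections $w^k_\tau=w_\tau+Jv^k_\tau$, for $\tau\le t$, such that $(\mathbf F,\mathbf w^k)$ explains $y^k_{t:0}$ under $\mathbf K^k$. By continuity and induction on $\tau$, $v^k_\tau\to0$. Taking the infimum over explanations gives $\limsup_k\rho^k_t(y^k_{t:0})\le\rho_t(y_{t:0})$.

*Lower bound.* Choose explanations $(\mathbf F^k,\mathbf w^k)$ of $y^k_{t:0}$ under $\mathbf K^k$ with $\|\mathbf w^k\|_t\le\rho^k_t(y^k_{t:0})+1/k$. Continue their trajectories with zero input from time $t$ and zero disturbance after time $t$. Each entry is bounded in $k$. Every subsequence therefore has a further subsequence that converges pointwise to an element of $\mathcal B$. By continuity, this limit gives a scenario that explains $y_{t:0}$ under $\mathbf K$. Hence $\rho_t(y_{t:0})\le\liminf_k\rho^k_t(y^k_{t:0})$.

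The prediction $\hat y_t$ is jointly continuous in $(K_{t-1:0},y_{t-1:0})$, being a finite composition of continuous maps. Next, write
$$\sigma_t(r)=\inf\{\rho_t(\hat y_t+(r+s)v,\;y_{t-1:0}):\ s\ge0,\ |v|=1\}.$$
Along a convergent sequence of data $(K_{t-1:0},y_{t-1:0},r)$, the values at $s=0$ are bounded. The uniform version of $(\mathrm C_t)$ then allows us to restrict $s$ to a fixed compact interval. So $\sigma_t$ is a minimum of a jointly continuous function over a fixed compact set, and it is jointly continuous.

By (6), (9) and induction on $t$, both $\phi_t$ and $e_t$ are jointly continuous. At $\epsilon_t=0$ we use $\phi_t(r)\le r$.

Finally, a jointly continuous family of increasing homeomorphisms of $[0,\infty)$ has jointly continuous inverses. The formula
$$y_t=\hat y_t+\phi_t^{-1}(|e_t|)\frac{e_t}{|e_t|},$$
with $y_t=\hat y_t$ at $e_t=0$, and induction on $t$ show that $E_{t:0}^{-1}$ is jointly continuous. ∎
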